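# Tai Mappings Between Cyclically Ordered Trees: A Subexponential Algorithm That Is Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Biordered*, *cyclic-ordered* and *cyclic-biordered* trees allow the children of each node to be reversed, rotated, or both. Such trees can be compared in polynomial time by several restricted kinds of mappings. In this paper, we ask what it costs to use all *Tai mappings*, by which we mean all mappings that are ordered for some allowed orders of the two trees. We design an algorithm that computes the resulting *edit distance*, and the *Tai mapping kernel averaged over the allowed orders*, exactly with $2^{O(\sqrt{n\log n})}$ arithmetic operations, where $n$ is the total number of nodes and the degrees are unbounded. We then show that, unless the Exponential Time Hypothesis (ETH) fails, neither can be computed in $2^{o(\sqrt{n\log n})}$ time, even for binary trees with twelve labels. The lower bound uses the indel cost for the distance, and a label similarity given in the input for the kernel.

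## 1 Introduction

A *Tai mapping* [14] is a one-to-one correspondence between some nodes of two rooted labeled trees that respects their structure. Minimizing a cost over all Tai mappings gives the *edit distance*, and summing a similarity over them gives the *Tai mapping kernel* [11,13]. For ordered trees, both take polynomial time. For unordered trees, the distance is NP-hard already on binary trees [18], and the known exact algorithms are exponential [1].

Yoshino and Hirata [17] proposed three intermediate kinds of trees, called *cyclically ordered trees*, in which siblings may be reversed, rotated, or both. They computed the alignment distance between such trees in polynomial time. Hirata, Kuboyama and Yoshino [9] gave polynomial-time recurrences for kernels based on five restricted classes of mappings, from top-down to isolated-subtree mappings. Neither result covers the top of the hierarchy, the Tai mapping itself. There the orders chosen at many unmapped nodes of both trees interact. Trying all of them takes $2^{O(n)}$ time, where $n$ is the total number of nodes, and we know of no better earlier bound.

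The closest problem studied elsewhere concerns *tanglegrams*, which are pairs of trees with a given bijection between their leaves. Fernau *et al.* [7] considered deleting few leaves so that a tanglegram can be drawn without crossings. Bulteau *et al.* [3] proved this NP-complete for unbounded degrees, and Czabarka *et al.* [5] characterized the binary tanglegrams that need no deletion. In our problem the correspondence is not given, inner nodes may be mapped, and the kernel sums over all solutions.

A mapping that respects some allowed orders decomposes into plane graphs, so one expects a square root in the exponent. Guessing separators of an unknown plane graph typically costs $2^{O(\sqrt n\log n)}$, as in the algorithm of Marx and Miltzow [12] for counting triangulations. The usual reductions to planar problems exclude only $2^{o(\sqrt n)}$ time.

In this paper, we show that the right exponent under ETH lies strictly between these two. First, for all three kinds of cyclically ordered trees, we compute the edit distance and the averaged Tai mapping kernel with $2^{O(\sqrt{n\log n})}$ arithmetic operations. The algorithm packs $\log n$ choices of orders into one vertex of a plane graph, and then sums over such graphs, counting each once.

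Next, we show that $2^{o(\sqrt{n\log n})}$ time is impossible under ETH, even for binary trees over a fixed alphabet, with the indel cost or a similarity given in the input. The reduction slides one part of a tree along the other tree. The amount of the shift carries $\Theta(\log n)$ bits at a constant cost per node, and this accounts for the logarithm. For comparison, we also note that the unordered versions of the distance, over unbounded alphabets, admit no $2^{o(n)}$-time algorithm under ETH.

## 2 Preliminaries

A *tree* is rooted, and each node $v$ has a label $l(v)\in\Sigma$ and a sequence of $d(v)$ children. We write $r(T)$ for the root of $T$, $|T|$ for the number of nodes, and $T[v]$ for the subtree consisting of $v$ and its descendants. A tree is *binary* if $d(v)\le2$ for all $v$. The input trees are $T_1$ and $T_2$, and $n=|T_1|+|T_2|$.

**Definition 1 (Cyclically Ordered Trees [9,17]).** The set $O_\pi(v)$ of *allowed orders* at $v$ consists of the given sequence of children together with

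1. its reverse, if $\pi=b$ (*biordered*);
2. its rotations, if $\pi=c$ (*cyclic-ordered*);
3. its rotations and their reverses, if $\pi=cb$ (*cyclic-biordered*).

A leaf has one allowed order, the empty sequence. A *layout* of $T$ is an ordered tree on the same nodes obtained by choosing an allowed order at every node. We denote the set of layouts by $\pi(T)$.

Throughout, $\pi\in\{b,c,cb\}$. Then $|O_\pi(v)|\le 2d(v)+1$, and in a binary tree every order is allowed.

*ETH* asserts that, for some $\eta>0$, 3SAT with $N$ variables cannot be solved in $O(2^{\eta N})$ time. By the sparsification lemma [10], it excludes $2^{o(N)}$ time for formulas with $N$ variables and at most $N$ clauses.

## 3 Tai Mappings for Cyclically Ordered Trees

**Definition 2 (Mappings).** An *unordered Tai mapping* is a one-to-one relation $M\subseteq V(T_1)\times V(T_2)$ that preserves the ancestor relation in both directions. It is an *ordered Tai mapping* between layouts $S_1$ and $S_2$, written $M\in\mathcal M(S_1,S_2)$, if it also preserves their preorders. It is a *$\pi$-mapping* if $M\in\mathcal M(S_1,S_2)$ for some $S_1\in\pi(T_1)$ and $S_2\in\pi(T_2)$.

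This agrees with the recurrences of [9], which range over the allowed orders. Definition 2 of [9] states its order conditions only for mapped children of a common node. Read literally, it does not constrain nodes with different parents, and on binary trees it gives the unordered Tai mappings. We treat those in Sect. 5.3.

*Example 1.* Consider the binary trees $((a,b),(c,d))$, $(((b,c),a),d)$ and $((a,c),(b,d))$. The first two share the leaf order $abcd$, the last two share $acbd$, and the first and last share none. Hence $\pi$-mappings are not closed under composition, and even on binary trees they differ from unordered Tai mappings.

Let $\gamma$ be a cost function on pairs from $\Sigma\cup\{\varepsilon\}$. The cost $\gamma(M)$ is the sum of $\gamma(l(u),l(v))$ over $(u,v)\in M$, of $\gamma(l(u),\varepsilon)$ over unmapped $u\in T_1$, and of $\gamma(\varepsilon,l(v))$ over unmapped $v\in T_2$. The *indel cost* charges 1 for an unmapped node, 0 for a pair of equal labels, and 2 for a pair of different labels. For a similarity $\sigma$ on labels, put $\sigma(M)=\prod_{(u,v)\in M}\sigma(l(u),l(v))$.

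**Definition 3 (Distance and Kernel).** The *edit distance* $\delta^\pi(T_1,T_2)$ is the minimum cost of a $\pi$-mapping. The *averaged Tai mapping kernel* is
$$\mathcal K^\pi(T_1,T_2)=\frac1{|\pi(T_1)|\,|\pi(T_2)|}\sum_{S_1\in\pi(T_1)}\ \sum_{S_2\in\pi(T_2)}\ \sum_{M\in\mathcal M(S_1,S_2)}\sigma(M).$$

Thus each $\pi$-mapping is weighted by the probability that it is ordered in random layouts. By Example 1, the criterion of [13] for positive definiteness does not apply to the unweighted sum. The average avoids this difficulty.

**Proposition 1.** *If $\sigma$ is positive definite, then so is $\mathcal K^\pi$.*

*Proof.* The innermost sum is a positive definite kernel on ordered trees [11,13], so it equals $\langle\phi(S_1),\phi(S_2)\rangle$ for some feature map $\phi$. The average of $\phi$ over $\pi(T)$ is a feature map for $\mathcal K^\pi$. □

## 4 Computing the Distance and the Kernel

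We work over a commutative semiring. Given weights $c_v$ for nodes and $\sigma(u,v)$ for pairs of nodes, let
$$Z(T_1,T_2)=\sum_{S_1\in\pi(T_1)}\ \sum_{S_2\in\pi(T_2)}\ \sum_{M\in\mathcal M(S_1,S_2)}\ \prod_{v\in T_1\cup T_2}c_v\prod_{(u,v)\in M}\sigma(u,v).$$
Over the reals, $c_v=1/|O_\pi(v)|$ gives $\mathcal K^\pi$. Over $(\min,+)$, take $c_v=0$ and
$$\sigma(u,v)=\gamma(l(u),l(v))-\gamma(l(u),\varepsilon)-\gamma(\varepsilon,l(v)).$$
Then $Z=\delta^\pi-\gamma(\emptyset)$. So it suffices to compute $Z$.

### 4.1 From Trees to Short Derivations

Regard nodes as noncommuting letters, and define formal sums of words by
$$f_v=v+g_v,\qquad g_v=c_v\sum_{(v_1,\dots,v_d)\in O_\pi(v)}f_{v_1}\cdots f_{v_d}.$$
Let $W(u,v)$ be the part of $Z(T_1[u],T_2[v])$ contributed by the mappings that contain $(u,v)$. For words $x$ over $V(T_1)$ and $y$ over $V(T_2)$, put $\langle x,y\rangle=\prod_iW(x_i,y_i)$ if $|x|=|y|$, and $\langle x,y\rangle=0$ otherwise. Extend this pairing bilinearly.

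**Lemma 1.** *We have $Z(T_1,T_2)=\langle f_{r(T_1)},f_{r(T_2)}\rangle$ and $W(u,v)=\sigma(u,v)\langle g_u,g_v\rangle$.*

*Proof.* A term in the expansion of $f_{r(T)}$ is specified by a set $X$ of pairwise incomparable nodes and an allowed order at each node outside the subtrees rooted in $X$. Its coefficient is the product of $c_v$ over those outside nodes, and its word lists $X$ from left to right.

The topmost pairs $(u_1,v_1),\dots,(u_k,v_k)$ of an ordered mapping match two such sets from left to right. The whole mapping is the union of arbitrary ordered mappings between $T_1[u_i]$ and $T_2[v_i]$ that contain $(u_i,v_i)$. These mappings, and the orders inside the subtrees, are independent for different $i$, and summing over them gives $\prod_iW(u_i,v_i)$. This proves the first formula. For the second, use the topmost pairs other than $(u,v)$. □

A *grammar* has a start symbol and a list of weighted rules
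$$A\to x_0B_1x_1\cdots B_kx_k\qquad(0\le k\le2),$$
where the $B_i$ are nonterminals and the *segments* $x_i$ are possibly empty words. No nonterminal may depend on itself, directly or indirectly. The *size* of the grammar is the total length of its rules. The *length* of a derivation tree is its number of rule applications, and its weight is the product of their weights. The grammar *generates* the sum, over all derivation trees, of the weight times the derived word.

The next lemma groups rule applications by thresholds on subtree sizes, as in parallel tree contraction [8].

**Lemma 2.** *Each $f_v$ and each $g_v$ is generated by a grammar of size $n^{O(1)}$ whose derivation trees all have length $O(n/\log n)$. The grammar can be constructed with $n^{O(1)}$ operations.*

*Proof.* For each node $v$, with allowed orders $\rho_1,\dots,\rho_a$ and $d=d(v)$, take the rules
$$F_v\to v\mid G_{v,1},\qquad G_{v,i}\to H_{v,i,1}\mid G_{v,i+1},$$
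$$H_{v,i,j}\to F_{\rho_i(j)}H_{v,i,j+1}\quad(j\le d),\qquad H_{v,i,d+1}\to\text{empty word}.$$
The rule $G_{v,i}\to G_{v,i+1}$ is present only for $i<a$. The rules $G_{v,i}\to H_{v,i,1}$ have weight $c_v$, and all others have weight 1. Then $F_v$ generates $f_v$, and $G_{v,1}$ generates $g_v$.

Let $s(A)$ be the maximum length of a derivation tree from $A$. A node $v$ accounts for at most $a+d+2$ applications, so $s(A)=O(n)$. Every rule satisfies $s(A)\ge1+\sum_is(B_i)$. Put $L=\lceil\log_2n\rceil$, and call $\lfloor s(A)/L\rfloor$ the *level* of $A$.

We form new rules for $A$ by expanding $A$ in all possible ways, continuing as long as some nonterminal has level 0 or the level of $A$. Each resulting partial derivation tree gives one new rule, weighted by the product of the weights used. This is substitution, so the generated sums do not change.

If $A$ has level 0, then the partial tree is complete and has length less than $L$. Suppose that $A$ has level $k\ge1$. Since $s(A)<(k+1)L\le2kL$, no rule used has two nonterminals of level $k$ on its right side. So the nonterminals of level $k$ form a path $A=A_1,\dots,A_t$.

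For $i<t$, let $s_i$ be the $s$-value of the other nonterminal in the rule applied to $A_i$, or 0 if there is none. Then
$$\sum_{i<t}(1+s_i)\le s(A_1)-s(A_t)<L.$$
Hence these other nonterminals have level 0, and this part of the tree has fewer than $L$ applications. Each of the at most two nonterminals directly below $A_t$ is either expanded in fewer than $L$ steps or left unexpanded.

The partial tree therefore has length less than $3L$. Each step offers at most two choices, so $A$ gets at most $2^{3L}=O(n^3)$ new rules. Each has at most two nonterminals, whose levels lie in $[1,k-1]$ and sum to at most $k$. By induction, a new derivation tree from level $k\ge1$ has length at most $2k-1=O(n/\log n)$. □

### 4.2 Sums over Plane Networks

A *dart* is one end of an edge. A *local system* consists of a finite set $Q$ of *types*, one of which is the *root type*. Each type has a weight and between one and six numbered darts. A symmetric relation specifies which darts of which types are *compatible*.

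A *network* is a finite connected loopless graph in which every vertex has a type and the numbered darts of that type, exactly one vertex has the root type, and the two darts of each edge are compatible. Isomorphic networks are identified. The weight of a network is the product of the weights of its vertices. It is *plane* if it can be drawn without crossings with the darts at every vertex in clockwise order.

The following lemma uses the layering of Baker [2]. To avoid overcounting, it uses two ideas from [12]: tie-breaking makes shortest paths canonical, and recording the sizes of layers makes the choice of small layers canonical. The results of [12] concern triangulations of a point set, so we give a full proof for our setting.

**Lemma 3.** *Suppose that every network of a local system is plane and has at most $N$ vertices, where $N\ge 2$ is given. Then the total weight of all networks can be computed with $(|Q|N)^{O(\sqrt N)}$ operations.*

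*Proof.* We encode each network as a word and sum over the words by dynamic programming on intervals.

*Ordering the darts.* Let $G$ be a network with $P\le6N$ darts. The *depth* of a vertex is its distance from the root. The *parent edge* of a non-root vertex is the edge of its first dart that leads to a smaller depth. These edges form a spanning tree $B$.

For a dart $e$, let $\bar e$ be the other dart of its edge, and let $e^+$ be the cyclically next dart at its vertex. Put $\tau(e)=(\bar e)^+$ if the edge is in $B$, and $\tau(e)=e^+$ otherwise. This is the walk around $B$, and it visits all darts in one cycle. Starting at the first dart of the root, it gives them *times* $1,\dots,P$. We use two standard properties.

- (a) The darts at a vertex and at its descendants in $B$ have consecutive times.
- (b) No two edges outside $B$ have interleaving times, because $G$ is plane.

Put $h=\lceil\sqrt N\rceil$. For an *offset* $r\in\{0,\dots,h-1\}$, the *slab* of a vertex and of its darts is $\lfloor(\mathrm{depth}+r)/h\rfloor$. Let $b_r$ be the number of edges joining different slabs. An edge does so for at most one offset. Hence the least offset $r(G)$ that minimizes $b_r$ satisfies $b_{r(G)}\le3N/h\le3h$.

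For a fixed $r$, sort the darts by slab and then by time. The rank of a dart is its *position*.

*The code.* The *record* of a vertex lists its type and depth and, for each of its darts $e$, the following data: the position and time of $e$, the position of $\bar e$, the depth at $\bar e$, and whether the edge is in $B$. The *$r$-code* of $G$ has one letter per position, consisting of the record of the vertex and the number of the dart there. There are $(|Q|N)^{O(1)}$ possible letters.

Two positions are *linked* if they are consecutive, or hold darts of the same vertex or the same edge. A letter specifies the positions to which it is linked. A word of length $P$, with positions and times in $[1,P]$, is an $r$-code if and only if the following conditions hold.

1. Every letter is at the position it specifies. The dart positions in a record are distinct and all carry that record.
2. The two darts of an edge point to each other, belong to different records, are compatible, and report each other's depths correctly.
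3. A record has depth 0 exactly when it has the root type. In that case its first dart has position 1 and time 1.
4. Adjacent depths differ by at most 1, and every non-root vertex has a neighbor of smaller depth. The darts marked as belonging to $B$ are exactly those of parent edges.
5. The time of $\tau(e)$ is the time of $e$ plus 1, modulo $P$.
6. The pairs (slab, time) increase lexicographically along the word.

Indeed, conditions 1 and 2 define a graph. Conditions 3 and 4 make it connected with one root, and force the true depths and the true tree $B$. Conditions 5 and 6 then force the true times and positions. So $r$-codes correspond bijectively to networks. Every condition can be checked on single letters and pairs of linked letters.

*Few links cross a gap.* A *chord* is an edge outside $B$ with both ends in one slab. A letter tells whether its dart is an end of a chord. By (b), chords do not interleave in the order of positions.

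Let $r=r(G)$. We claim that at most $w=1+39h$ linked pairs other than chords cross the gap between positions $p$ and $p+1$. One such pair is $(p,p+1)$, and at most $3h$ are edges between slabs. Any other pair consists of two darts at one vertex $u$, or of an edge of $B$ within a slab, with upper end $u$. Both darts lie in the slab of the dart $e$ at position $p$, and the time of $e$ lies between their times. By (a), $e$ is at $u$ or at a descendant of $u$. The slab contains at most $h$ such vertices $u$, and each accounts for at most 36 pairs. This proves the claim.

*Dynamic programming.* Fix $r$ and $P$. A *fragment* is a word placed on an interval of positions. Its *boundary* is the set of its letters that are linked to a position outside the interval. The empty fragment is *narrow*. A nonempty fragment is narrow if

- it satisfies all conditions that involve only its own positions,
- its boundary has at most $2w$ letters, and
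- it has the form $aX$, where $a$ is not an end of a chord, or $aXa'Y$, where $a,a'$ are the ends of a chord, with $X$ and $Y$ narrow.

The first letter determines this decomposition. Every narrow fragment on $[1,P]$ is an $r$-code. Conversely, the $r(G)$-code of $G$ is narrow. Its chords do not interleave, so the decomposition produces only intervals that no chord leaves, and the claim bounds their boundaries.

For each interval and boundary, we compute the total weight of the narrow fragments, charging the weight of a vertex to its first dart. To do so, we enumerate $a$, $a'$ and the boundaries of $X$ and $Y$, and multiply the corresponding table entries and letter weights. Links must be mutual, so a valid link between two parts has both its letters among those enumerated. These letters therefore decide whether the parts fit together, and they determine the new boundary. Each narrow fragment arises exactly once.

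*Selecting the offset.* Introduce indeterminates $z_0,\dots,z_{h-1}$. If a dart leads from depth $k$ to depth $k-1$, multiply its weight by $z_j$, where $k+j\equiv0\pmod h$. Then the code of $G$ carries the monomial $\prod_jz_j^{b_j}$. From the table entry for $[1,P]$, add the coefficients of the monomials for which $r$ is the least index minimizing $b_r$. Summing over $r$ and $P$ counts each network once.

There are $(|Q|N)^{O(w)}$ combinations to enumerate, and each polynomial has at most $(P+1)^h$ monomials. This gives the stated bound. □

### 4.3 The Algorithm

**Lemma 4.** *Let $f$ and $f'$ be generated by grammars of size at most $m$ whose derivation trees have length at most $N$. Given the values of $W$ on their letters, we can compute $\langle f,f'\rangle$ with $(mN)^{O(\sqrt N)}$ operations.*

*Proof.* Give each grammar a new start rule $S'\to S\dashv$ of weight 1, and increase $N$ by one. Put $W(\dashv,\dashv)=1$, and let all other values involving $\dashv$ be 0. The pairing does not change, and the last segment of every derivation is now the letter $\dashv$. A derivation has at most $3N$ segments, which we number from left to right.

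Let $D_1$ and $D_2$ be derivation trees of words of equal length. We *scan* them one segment at a time, keeping a buffer of the letters that have been read but not paired. If the buffer contains letters of $D_1$, we read the next segment of $D_2$. Otherwise we read the next segment of $D_1$. We then pair as many letters of the two sides as possible, in order. The weight of the step is the product of $W$ over these pairs.

The buffer is always a suffix of one segment. If only one side is exhausted, then that side is strictly ahead, so the other side is read next. Hence the scan reads all segments, and its last step is the one that pairs $\dashv$ with $\dashv$.

Form a graph with one vertex for each rule application and one for each step. Its edges are those of $D_1$ and $D_2$, those between consecutive steps, and one from each step to the application whose segment it reads. Add a root adjacent to the two start rules and the first step. This graph has at most $8N+1$ vertices and degree at most six.

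Draw the steps on a horizontal line, with $D_1$ above, $D_2$ below and the root on the left. The segments of each side are read from left to right, so no edges cross. We number the darts clockwise in this drawing.

We now describe these graphs by a local system.

- The type of a rule application records its side, its rule, and the numbers $p_0<\dots<p_k$ of its own segments. Its $i$-th child must apply a rule for $B_i$ on the same side, with first segment number $p_{i-1}+1$ and last segment number $p_i-1$.
- The type of a step records the numbers of segments already read on both sides, the buffer with its side, and the word being read. Its segment dart must lead to a segment with the right side, number and word. It has a successor unless it pairs $\dashv$ with $\dashv$, and the successor must record the updated numbers and buffer.
- The root requires two start rules with $p_0=1$, and a step before which nothing has been read.

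The cyclic order of darts in the drawing depends only on the type. Rule applications and steps carry their weights, and the root has weight 1. There are $(mN)^{O(1)}$ types.

Consider any network of this system. Following parents from a rule application leads to the root, because the grammars have no recursion. Following predecessors from a step also leads to the root, because the number of segments read decreases. So the network consists of two derivation trees and one path of steps. The compatibility conditions force the true segment numbers and the true scan. The scan ends by pairing $\dashv$ with $\dashv$, so the two words have equal length.

Thus the networks are exactly the graphs above, and their total weight is $\langle f,f'\rangle$. Lemma 3 completes the proof. □

**Theorem 1.** *For $\pi\in\{b,c,cb\}$, any cost function and any similarity, $\delta^\pi(T_1,T_2)$ and $\mathcal K^\pi(T_1,T_2)$ can be computed exactly with $2^{O(\sqrt{n\log n})}$ arithmetic operations. For rational costs and similarities, the running time is $2^{O(\sqrt{n\log n})}$ times a polynomial in the input length.*

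*Proof.* The pairing $\langle g_u,g_v\rangle$ involves $W$ only at proper descendants of $u$ and $v$. By Lemma 1, we can therefore compute all values of $W$ bottom-up, and then $Z$, with $O(n^2)$ pairings. By Lemmas 2 and 4, each pairing costs
$$n^{O(\sqrt{n/\log n})}=2^{O(\sqrt{n\log n})}$$
operations. For the kernel, every intermediate number is a sum of at most $2^{n^{O(1)}}$ products of $n^{O(1)}$ similarities and weights $c_v$. For the distance, every finite intermediate number is a signed sum of $n^{O(1)}$ costs. In both cases it has polynomial bit length. □

Grouping $L$ steps gives an exponent of order $\sqrt{n/L}\,(L+\log n)$, which is smallest at $L=\Theta(\log n)$. A similar balance between the contents and the names of blocks appears in the space simulation of Williams [16]. In the next section we show that, for our problem, it cannot be improved under ETH.

## 5 Lower Bounds

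The reduction uses two caterpillars as a pair of queues. Buss and Soltys [4] also use a queue in proving that unshuffling a square is NP-hard. To obtain the logarithm, we test $\Theta(\log N)$ clauses in a constant number of passes over an assignment to $N$ variables.

### 5.1 Stacks of Tiles

**Definition 4 (Stack).** A *tile* has a letter in $\{\mathtt s,\mathtt t\}$ and may be turned up only ($\uparrow$), down only ($\downarrow$), or either way ($\updownarrow$). It is *mandatory* or *optional*. A *stack* is a sequence $A_0,\dots,A_r$ of words of tiles, called *layers*. Optional tiles occur only in layers of even index. The tiles of $A_0$ can only be turned down, and those of $A_r$ only up.

A *solution* turns every mandatory tile, and any subset of the optional tiles, in a permitted direction. A layer *reads* the word formed by its tiles turned up, and *writes* the word formed by its tiles turned down. Each layer $A_{j+1}$ must read exactly what $A_j$ writes.

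**Lemma 5.** *From a 3SAT formula with $N\ge2$ variables and at most $N$ clauses, we can construct in polynomial time a stack with $O(N/\log N)$ layers of $O(N)$ tiles each, which has a solution if and only if the formula is satisfiable.*

*Proof.* Encode bits by $[0]=\mathtt s$ and $[1]=\mathtt{st}$, and bit strings by concatenation. An arrow on a word applies to each of its letters. Tiles are mandatory unless stated otherwise. We use two *cells*:
$$C=\mathtt s^\uparrow\mathtt s^\downarrow\mathtt t^\updownarrow,\qquad C_0=\mathtt s^\uparrow\mathtt s^\downarrow\mathtt t^\downarrow.$$
The cell $C$ reads the code of either bit and writes the code of its complement. The cell $C_0$ reads $[0]$ and writes $[1]$. A bar denotes bitwise complement.

Let $A_0=(\mathtt s^\downarrow\mathtt t^\downarrow)^N$ and $A_1=(\mathtt s^\uparrow\mathtt s^\downarrow\mathtt t^\updownarrow\mathtt s^\downarrow\mathtt t^\updownarrow)^N$. In each block of $A_1$, exactly one $\mathtt t$ must be turned up. So $A_1$ writes $[x]$ for an arbitrary $x\in\{01,10\}^N$. We regard $x_1,\dots,x_{2N}$ as the truth values of the $2N$ literals.

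Divide the clauses into $O(N/\log N)$ groups of at most $g=\lceil\frac12\log_3N\rceil$ clauses. For each group we append four layers. They will be able to read $[x]$ exactly when $x$ satisfies the group, and will then write $[x]$ again.

Fix a group. A *choice* selects one literal from each of its clauses. Number the choices $0,\dots,q-1$, where $q\le3^g\le3\sqrt N$. Let $J\subseteq\{1,\dots,2N\}$ be the set of literals that occur in the group.

Obtain $z$ from $\bar x$ by inserting $0^q$ before and after every position in $J$, and then adding the prefix $1$ and the suffix $10$. Its length is $\ell=2N+2q|J|+3=O(N)$. For $j\in J$, let $p_j$ be the position of $\bar x_j$ in $z$.

*First layer.* Put $E_j=[0^q]^\downarrow C\,[0^q]^\downarrow$ for $j\in J$, and $E_j=C$ otherwise. The layer is
$$[1]^\downarrow E_1\cdots E_{2N}\,[10]^\downarrow,$$
with $q-1$ optional tiles $\mathtt s^\downarrow$ added at each end. On reading $[x]$, it writes $[0^az0^b]$ for arbitrary $0\le a,b\le q-1$.

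*Second layer.* This layer has $\ell+q-1$ cells. Cell number $p_j+i$ is $C_0$ whenever choice $i$ selects literal $j$. All other cells are $C$.

The number of cells forces $a+b=q-1$. Cell $p_j+i$ receives the bit $z_{p_j+i-a}$. For $i\ne a$ this is an inserted zero, and for $i=a$ it is $\bar x_j$. So the layer can read its input exactly when every literal selected by choice $a$ is true. It then writes $[1^a\bar z1^b]$.

*Third layer.* Put $E'_j=[1^q]^\uparrow C\,[1^q]^\uparrow$ for $j\in J$, and $E'_j=C$ otherwise. The layer is
$$[0]^\uparrow E'_1\cdots E'_{2N}\,[01]^\uparrow,$$
with the optional tiles $(\mathtt s^\uparrow\mathtt t^\uparrow)^{q-1}$ added at each end.

The mandatory tiles read a contiguous part of the input that starts with $\mathtt s$ and ends with $\mathtt t$. This part therefore encodes $\ell$ consecutive bits, of which the first and the $(\ell-1)$-th are zero. The first and last zeros of $1^a\bar z1^b$ are at positions $a+1$ and $a+\ell-1$. Hence these $\ell$ bits are exactly $\bar z$. The optional tiles can read the remaining $[1^a]$ and $[1^b]$, and the layer writes $[\bar x]$.

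*Fourth layer.* This layer is $C^{2N}$, and it writes $[x]$.

After the last group, append the layer $(\mathtt s^\uparrow\mathtt t^\uparrow)^{2N}$ with all tiles optional. It can read every $[x]$. All optional tiles lie in even layers, and the stack has a solution exactly when some assignment satisfies all groups. □

### 5.2 Cyclically Ordered Binary Trees

A mapping is *label-preserving* if it pairs only equal labels.

**Lemma 6.** *From a stack $A_0,\dots,A_r$ with $r\ge 2$ and $m$ tiles, we can construct in polynomial time an integer $\kappa$ and binary trees $T_1,T_2$ with $O(m+r\log r)$ nodes over twelve labels, with the following properties. Every label-preserving $\pi$-mapping has at most $\kappa$ pairs, and one with $\kappa$ pairs exists if and only if the stack has a solution.*

*Proof.* Introduce *markers* $\mu_0,\dots,\mu_{r+1}$, and put
$$\hat A_0=\mu_0A_0,\qquad \hat A_j=\mu_j\mu_{j-1}A_j\quad(1\le j\le r),\qquad \hat A_{r+1}=\mu_r.$$
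Let $U_1=\hat A_0\hat A_2\hat A_4\cdots\mu_{r+1}$ and $U_2=\hat A_1\hat A_3\hat A_5\cdots\mu_{r+1}$. Every marker occurs once in each word. We call tiles and markers *items*, and represent each item by a path.

- The marker $\mu_j$ is a path of $k=\lceil\log_2(r+2)\rceil$ nodes that spells $j$ in binary.
- A tile with letter $a$ in layer $j$ is a path that contains the label $(a,(j-1)\bmod4)$ if the tile can be turned up, and the label $(a,j\bmod4)$ if it can be turned down. Each such label occurs twice if the tile is mandatory, and once if it is optional.

For $U_i=I_1\cdots I_t$, let $T_i$ be the caterpillar $(I_1,(I_2,\dots(I_{t-1},I_t)\dots))$. Its branching nodes all carry one label that does not occur in the other tree. This uses $2+8+2=12$ labels. A layout places each other item to the left or to the right of $\mu_{r+1}$, arbitrarily. The items on the left appear in the order of $U_i$, and those on the right in the reverse order.

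Let $\kappa$ be $k(r+2)$ plus the number of mandatory tiles.

Let $M$ be a label-preserving $\pi$-mapping. It maps no branching node. By the ancestor condition, two mapped nodes lie in one item exactly when their partners do. So $M$ induces a one-to-one pairing of items, of markers with markers and tiles with tiles.

A pair of markers contributes at most $k$ to $|M|$, with equality only for two copies of the same marker. Paired tiles lie in layers $i,j$ of opposite parity. The sets $\{i-1,i\}$ and $\{j-1,j\}$ have exactly one common residue modulo 4, so the tiles share only one label. They are not both optional. Hence they contribute at most the number of mandatory tiles among them. It follows that $|M|\le\kappa$, and that equality requires every marker to be paired with its copy and every mandatory tile to be paired.

Suppose that $|M|=\kappa$. Say that two pairs of items *cross* if they occur in opposite orders in $U_1$ and $U_2$. Take layouts in which $M$ is ordered. The two copies of $\mu_{r+1}$ are paired, so every other pair lies on the same side of $\mu_{r+1}$ in both layouts. Pairs on the same side do not cross.

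By construction, $\mu_{j-1}$ crosses $\mu_j$ for $1\le j\le r$. A pair of tiles from layers $i<j$ crosses every $\mu_p$ with $i<p\le j$, because $\mu_p$ comes after $A_i$ in one word and before $A_j$ in the other. If $j\ge i+3$, then this pair, $\mu_{i+1}$ and $\mu_{i+2}$ cross one another, which is impossible with two sides.

So tiles are paired only between consecutive layers $i$ and $i+1$. All such pairs cross $\mu_{i+1}$. They therefore lie on one side and do not cross one another. The common label of each has residue $i$, so the two tiles have the same letter, the one in $A_i$ can be turned down, and the one in $A_{i+1}$ can be turned up. Turning them in this way gives a solution.

Conversely, take a solution. Pair the tiles turned down in $A_j$ with those turned up in $A_{j+1}$, in order, and pair each marker with its copy. Place $\mu_j$ and the pairs between $A_j$ and $A_{j+1}$ on the left for even $j\le r$, and on the right for odd $j\le r$. Pairs with the same $j$ do not cross. Pairs with different $j$ of the same parity occur in the order of $j$ in both words. Hence the pairing respects both layouts. Within each pair of items, map the nodes of the marker, or as many nodes with the common label as possible, from top to bottom. This gives $\kappa$ pairs of nodes. □

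**Theorem 2.** *Let $\pi\in\{b,c,cb\}$. Unless ETH fails, neither of the following can be done in $2^{o(\sqrt{n\log n})}$ time, even for binary trees over twelve labels:*

1. *computing $\delta^\pi(T_1,T_2)$ under the indel cost;*
2. *computing $\mathcal K^\pi(T_1,T_2)$, even within a factor of $2^n$, where $\sigma(a,a)=\lambda$ for all $a$, $\sigma(a,b)=0$ for $a\ne b$, and $\lambda$ is a positive integer of $O(n)$ bits given in the input.*

*Proof.* Apply Lemmas 5 and 6 to a formula with $N$ variables and at most $N$ clauses. Then $N\le n=O(N^2/\log N)$, so $\sqrt{n\log n}=O(N)$.

Under the indel cost, a mapping costs $n$ minus twice its number of pairs with equal labels. Those pairs form a label-preserving $\pi$-mapping. Hence $\delta^\pi=n-2\kappa$ exactly when the formula is satisfiable.

For the kernel, take $\lambda=2^{5n}$. There are at most $2^n$ pairs of layouts, so a satisfiable formula gives $\mathcal K^\pi\ge2^{-n}\lambda^\kappa$. An ordered mapping is determined by its two sets of nodes, so each pair of layouts has at most $2^n$ mappings. An unsatisfiable formula therefore gives $\mathcal K^\pi\le2^n\lambda^{\kappa-1}$. The two bounds differ by a factor of $2^{3n}$.

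In either case, the assumed algorithm would decide satisfiability in $2^{o(N)}$ time. □

### 5.3 Unordered Trees

Finally, we note that Theorem 1 needs both the order condition and the restriction on the allowed orders. The next proposition only records the sizes of standard reductions.

**Proposition 2 (*cf.* [3,6,18]).** *Consider the indel cost over an unbounded alphabet. Unless ETH fails, neither of the following can be computed in $2^{o(n)}$ time:*

1. *the minimum cost of an unordered Tai mapping between binary trees;*
2. *the minimum cost of a mapping that is ordered after arbitrary permutations of siblings, for trees of unbounded degree.*

*Proof.* In both constructions, nodes without a specified label get a label absent from the other tree. It suffices to consider the largest label-preserving mapping.

(1) The linear reduction of [15] gives a formula whose clauses contain at most three literals, on distinct variables, and in which every variable occurs three times and with both signs. Give every occurrence its own label. In $T_1$, represent each clause by a path of its occurrences. In $T_2$, represent each variable by its occurrence of the rarer sign, with the other two occurrences as children. Join these pieces into binary trees. A set of occurrences forms a mapping exactly when no two of them share a clause or contradict each other. So there is a mapping with one pair per clause exactly when the formula is satisfiable.

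(2) Let $(V,E)$ be a graph. The root of $T_1$ has a child for each vertex, and the root of $T_2$ has a child for each edge. For each incidence $(v,e)$, put a leaf with that label below $v$ in $T_1$ and below $e$ in $T_2$. A set of incidences can be ordered consistently in both trees exactly when it has a two-layer drawing without crossings, that is, when it is a forest of caterpillars [6].

Such a set of size $|V|+|E|-1$ is a spanning caterpillar of the incidence graph. Its nodes of $E$ with degree two form a spanning tree of $(V,E)$. This tree is a path, because a caterpillar contains no claw with all three edges subdivided. Conversely, a Hamiltonian path gives a spanning caterpillar by attaching all other edges as leaves. Under ETH, the Hamiltonian path problem has no $2^{o(|V|+|E|)}$-time algorithm [10]. □

## 6 Conclusion

In this paper, we have computed the edit distance and the averaged Tai mapping kernel for biordered, cyclic-ordered and cyclic-biordered trees with $2^{O(\sqrt{n\log n})}$ arithmetic operations. We have also shown that, under ETH, the exponent is optimal up to a constant factor. Under this hypothesis, the edit distance for cyclically ordered trees is therefore strictly harder than for ordered trees and, over unbounded alphabets, strictly easier than for unordered trees.

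Theorem 2 uses the indel cost and a similarity that grows with $n$. It remains open whether the same lower bound holds when a relabeling costs 1, or for a fixed similarity. Theorem 1 weights each mapping by the fraction of layouts in which it is ordered. It is also a question for future work whether the unweighted number of $\pi$-mappings can be computed within the same bound.

## References

1. Akutsu, T., Tamura, T., Fukagawa, D., Takasu, A.: Efficient exponential-time algorithms for edit distance between unordered trees. J. Discrete Algorithms **25**, 79–93 (2014)
2. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. J. ACM **41**, 153–180 (1994)
3. Bulteau, L., Gambette, P., Seminck, O.: Reordering a tree according to an order on its leaves. In: Proceedings of CPM 2022 (2022)
4. Buss, S., Soltys, M.: Unshuffling a square is NP-hard. J. Comput. Syst. Sci. **80**, 766–776 (2014)
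5. Czabarka, É., Székely, L.A., Wagner, S.: A tanglegram Kuratowski theorem. J. Graph Theory **90**, 111–122 (2019)
6. Eades, P., Whitesides, S.: Drawing graphs in two layers. Theoret. Comput. Sci. **131**, 361–374 (1994)
7. Fernau, H., Kaufmann, M., Poths, M.: Comparing trees via crossing minimization. J. Comput. Syst. Sci. **76**, 593–608 (2010)
8. Gazit, H., Miller, G.L., Teng, S.-H.: Optimal tree contraction in the EREW model. In: Concurrent Computations, pp. 139–156. Plenum, New York (1988)
9. Hirata, K., Kuboyama, T., Yoshino, T.: Mapping kernels between rooted labeled trees beyond ordered trees. In: JSAI-isAI 2014 Workshops. LNAI, vol. 9067, pp. 317–330. Springer (2015)
10. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
11. Kuboyama, T.: Matching and learning in trees. Ph.D. thesis, University of Tokyo (2007)
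12. Marx, D., Miltzow, T.: Peeling and nibbling the cactus: subexponential-time algorithms for counting triangulations and related problems. In: Proceedings of SoCG 2016 (2016). arXiv:1603.07340
13. Shin, K., Kuboyama, T.: A generalization of Haussler's convolution kernel: mapping kernel and its application to tree kernels. J. Comput. Sci. Tech. **25**, 1040–1054 (2010)
14. Tai, K.-C.: The tree-to-tree correction problem. J. ACM **26**, 422–433 (1979)
15. Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. **8**, 85–89 (1984)
16. Williams, R.R.: Simulating time with square-root space. In: Proceedings of STOC 2025 (2025)
17. Yoshino, T., Hirata, K.: Alignment of cyclically ordered trees. In: Proceedings of ICPRAM 2015 (2015)
18. Zhang, K., Statman, R., Shasha, D.: On the editing distance between unordered labeled trees. Inform. Process. Lett. **42**, 133–139 (1992)
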